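# THE CRITICAL RANK OF LORA: NEAR-OPTIMAL GRADIENT SUBSPACE TRACKING ON SMOOTH STRONGLY CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A low-rank adapter of rank $r$ sees the gradient of a $d\times d$ weight matrix only along $r$ left and $r$ right directions, and recent methods rotate these directions during training. We ask two questions. How far *must* the directions rotate? How large must $r$ be for the adapter to *keep pace* with full fine-tuning? We answer both for smooth, strongly convex losses with exact gradients, condition number $\kappa$, and an optimal update of rank at most $s$. Nothing is assumed about the rank, eigengap or drift of the gradient. When $\kappa$ exceeds an absolute constant and $s\kappa\le d^{5/3}$, the optimal number of steps for constant accuracy is

$$\sqrt\kappa+\frac1r\min\{s\kappa,\ \sqrt{sd\kappa}\}$$

up to a factor $O(\log^{3/2}(s\kappa))$. In this range, the rank needed to match full fine-tuning is therefore $\min\{s\sqrt\kappa,\sqrt{sd}\}$ up to logarithms, rather than $s$. The upper bound holds for all parameters. The lower bound holds for all randomized adaptive methods, even if they replace the low-rank projection by any linear compression of the same size.

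## 1 INTRODUCTION

Low-rank adaptation (LoRA) (Hu et al., 2022) rests on the hypothesis that a pretrained weight matrix needs only a low-rank correction. Training the correction in factored form avoids computing the full gradient: backpropagation returns only its products with a few left and right vectors.

Much work concerns the choice of these vectors. Some methods choose them once, from the initial gradient (Wang et al., 2024; Zhang et al., 2025). Others refresh them during training (Zhao et al., 2024; Rajabi et al., 2025). Our starting point is GrabLoRA (Anonymous, 2027). Its authors observe that the dominant gradient subspaces keep rotating during fine-tuning, and they design a tracker for the left and right subspaces. Their analysis assumes that the gradient has rank at most $r$, and it bounds the tracking error in terms of an eigengap and the drift.

However, the LoRA hypothesis concerns the *solution*, and a loss with a low-rank minimizer can have gradients of high rank. Measured gradient spectra also show no gap at the rank in use (Thomas, 2026). This leaves two questions: *How much rotation is necessary when only the solution is known to have low rank?* and

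*At what rank can the best tracker keep pace with full fine-tuning?*

We study both in the classical setting of smooth, strongly convex optimization with exact gradients. Let $\kappa$ be the condition number and $s$ the rank of the optimal update. Full fine-tuning takes about $\sqrt\kappa$ steps. With rank-$r$ gradient information, known greedy methods take about $\kappa\lceil s/r\rceil$ steps, and accelerated coordinate methods take about $\sqrt\kappa\,d/r$. The former lose acceleration, and the latter gain nothing from the low rank of the solution. Both can be far from optimal. For $s=1$, $\kappa=d$ and $r=\sqrt d$, both bounds equal $d$, whereas the answer is $\sqrt d$ up to logarithms.

**Roadmap and contributions.** All results are under Assumption 3.1.

- **Rotation is necessary.** For large $\kappa$ and $d$, put $M=\min\{s\kappa,d\}$. A method that succeeds within $cM^2$ steps, for a small constant $c$, must move its subspaces through $\Omega(M)$ dimensions in the worst case (Section 3).
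- **An accelerated tracker.** We give a method that needs $\sqrt\kappa+\min\{s\kappa,\sqrt{sd\kappa}\}/r$ steps, up to logarithms that do not involve $d$ (Sections 4 and 5).
- **A matching lower bound.** For large $\kappa$ and $s\kappa\le d^{5/3}$, no method improves on this by more than those logarithms (Section 5).
- **Two proof tools.** The first moves the minimizer of a hard convex function to a low-rank point without changing anything the method observes. The second shows that acceleration through $p$ linear measurements of an $n$-dimensional gradient loses the full factor $n/p$, in the parameter range we need (Appendix B).

## 2 RELATED WORK

**LoRA and subspace tracking.** Besides the methods above, Flora resamples its subspaces at random (Hao et al., 2024), and Chain of LoRA repeatedly merges and restarts adapters (Xia et al., 2024). Luo et al. (2026) bound the dynamic regret of Oja's rule against a drifting subspace. Jin et al. (2026) survey subspace optimizers. These works analyze particular methods, whereas we ask what the best method can achieve.

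**Low-rank and accelerated optimization.** Frank–Wolfe methods use one leading singular pair per iteration (Jaggi, 2013). The closest upper bound is that of Allen-Zhu et al. (2017), who need $O(\kappa\log(1/\varepsilon))$ rank-$s$ singular value decompositions. Accelerated coordinate descent is due to Nesterov (2012). Our method combines several known ideas:

- linear coupling (Allen-Zhu & Orecchia, 2017);
- a greedy primal step paired with a random dual step (Locatello et al., 2018; Lu et al., 2018);
- the matrix exponential potential (Tsuda et al., 2005);
- randomized subspace iteration (Halko et al., 2011).

For sparse vectors, Dvurechensky et al. (2021) gain a square root of the dimension from random directional derivatives. Our term $\sqrt{sd\kappa}$ is a matrix counterpart of their result.

**Lower bounds.** Frank–Wolfe lower bounds restrict the form of the iterates (Jaggi, 2013). The bounds for compressed gradients of He et al. (2023) let an adversary choose the compressor. Here the method chooses its own measurements and may output any matrix. For uncompressed matrix–vector products, Simchowitz et al. (2018) and Simchowitz (2018) use spiked Wigner matrices, and Braverman et al. (2020) use Wishart matrices. We borrow both ensembles. The treatment of partial measurements and the reduction to low-rank minimizers are, to our knowledge, new.

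## 3 NECESSARY GRADIENT SUBSPACE ROTATION IN LORA

We first formalize what an adapter observes, then measure how far its subspaces move.

**Review of LoRA.** Let $W\in\mathbb R^{d\times d}$ be the accumulated update to the pretrained weights and $\mathcal L(W)$ the loss. For $U,V\in\mathbb R^{d\times r}$, differentiating $\mathcal L(W+UA+BV^\top)$ at $A=B=0$ gives $U^\top\nabla\mathcal L(W)$ and $\nabla\mathcal L(W)V$. These are the usual LoRA gradients. They also determine the projected gradient in the idealized update of GrabLoRA. We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. Throughout, $1\le r,s\le d$ are integers.

**Assumption 3.1** (Model assumption). The loss $\mathcal L$ is $1$-strongly convex and $\kappa$-smooth in the Frobenius norm. Its minimizer $W^\star$ has rank at most $s$ and $\|W^\star\|_F\le1$. The parameters $d,s,\kappa$ are known.

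The two constants equal to $1$ only fix the units of $\mathcal L$ and $W$.

**Definition 3.2** (Rank-$r$ method). At step $t$, a rank-$r$ method chooses any $W_t$ and any matrices $U_t,V_t$ with at most $r$ columns. It receives

$$\mathcal L(W_t),\qquad U_t^\top\nabla\mathcal L(W_t),\qquad \nabla\mathcal L(W_t)V_t .$$

Its choices and its output $\widehat W$ are arbitrary measurable functions of earlier answers and a random seed. It *reaches accuracy $\varepsilon$* if, for every loss satisfying Assumption 3.1, $\mathcal L(\widehat W)-\mathcal L(W^\star)\le\varepsilon$ with probability at least $2/3$.

Full fine-tuning is the case $r=d$. In general a full gradient costs $\lceil d/r\rceil$ steps. A gradient of rank at most $r$ can be read in two steps, one to find its range and one to project onto it. The difficulty therefore lies in gradients of higher rank.

**Necessary rotation.** The *sweep* of a run is

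$$\dim\sum_t\operatorname{range}(U_t)+\dim\sum_t\operatorname{range}(V_t).$$

Fixed subspaces have sweep at most $2r$, and each refresh adds at most $2r$.

**Theorem 3.3** (Rotation). *There are absolute constants $c,C>0$ such that the following holds for $\kappa,d\ge C$ and $M=\min\{s\kappa,d\}$. If a rank-$r$ method reaches accuracy $1$ within $cM^2$ steps, then on some loss satisfying Assumption 3.1 its sweep exceeds $cM$ with positive probability.*

The proof is in Appendix B.4. Conversely, the method of Section 4 reaches accuracy $1$ with sweep $O(M\log(2s\kappa))$. Thus an adapter with $r=s$ can represent the solution, but may have to replace its subspaces on the order of $\min\{\kappa,d/s\}$ times to find it.

## 4 METHOD

Algorithm 1 reduces the error of a normalized loss $f$ to a constant. The full method repeats it on rescaled copies of $\mathcal L$. It uses a working rank $k$, and simulates each product of the gradient with $k$ vectors by $\lceil k/r\rceil$ steps. Appendix A gives the parameters and the outer loop.

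**Algorithm 1** Accelerated tracking with residual probes

> Set $X_0=S_0=0$. For $t=1,\dots,N$:
>
> 1. *Momentum.* Put $Z_t=Z(S_{t-1})$ and $Y_t=(A_{t-1}X_{t-1}+a_tZ_t)/A_t$. Write $G_t=-\nabla f(Y_t)$, which is accessed only through products.
> 2. *Rotation.* Draw a standard Gaussian $\Omega_t\in\mathbb R^{d\times k}$, and let $P_t$ project onto the range of $(G_tG_t^\top)^q\Omega_t$. Put $\widehat G_t=P_tG_t$ and $\sigma_t=5\|\widehat G_t\|_F/\sqrt k+\gamma$.
> 3. *Probe.* If $a_t\sigma_td/k\le\lambda$, let $\Pi_t$ project onto a uniformly random set of $k$ coordinates and put $B_t=\frac dk\Pi_t(G_t-\widehat G_t)$. Otherwise put $B_t=0$.
> 4. *Update.* Put $X_t=Y_t+\widehat G_t/\kappa$ and $S_t=S_{t-1}+a_t(\widehat G_t+B_t)$.
>
> Return $X_N$.

**Subspace rotation.** Step 2 does not aim to cover most of the gradient, which may be impossible at rank $k$. It only ensures, with high probability, that $\|G_t-\widehat G_t\|_2\le\sigma_t$. Since the solution has low rank, the harm done by the missed part is controlled by this spectral norm. The descent along $\widehat G_t$ pays for that harm.

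**Residual probe.** Dropping the missed part creates a bias, which momentum accumulates. Step 3 replaces the bias by variance whenever the variance is cheaper.

**Full update loop.** The momentum $S_t$ passes through a smooth form of singular value thresholding. Let $\mathcal D(S)=\begin{pmatrix}0&S\\S^\top&0\end{pmatrix}$ and

$$\Psi(S)=\rho\lambda\log\operatorname{tr}\exp(\mathcal D(S)/\lambda),\qquad \Phi(S)=\min_Z\Big\{\tfrac12\|Z\|_F^2+\Psi(S-Z)\Big\}.\tag{1}$$

Then $Z(S)$ denotes the minimizer in Equation 1. The quadratic term absorbs the covered gradient, and $\Psi$ absorbs the probes.

## 5 THEORY

We first bound the cost of the method and then show that it is nearly optimal.

**Notation.** Put $\Lambda=\log(2s\kappa)$ and

$$r^\star=\min\{s\sqrt\kappa,\sqrt{sd}\},\qquad T^\star=\sqrt\kappa\Big(1+\frac{r^\star}r\Big)=\sqrt\kappa+\frac{\min\{s\kappa,\sqrt{sd\kappa}\}}r .$$

**Theorem 5.1** (Convergence). *Let $\kappa\ge1$, $0<\varepsilon\le1$ and $J=1+\lceil\log_4(1/\varepsilon)\rceil$. Under Assumption 3.1, the method of Section 4 is a rank-$r$ method that reaches accuracy $\varepsilon$ in $O(T^\star\Lambda^{3/2}J\log(2J))$ steps.*

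The proof is in Appendix B.2.

**Theorem 5.2** (Optimality). *There are absolute constants $c,C>0$ such that, if $\kappa\ge C$ and $s\kappa\le d^{5/3}$, every rank-$r$ method that reaches accuracy $1$ under Assumption 3.1 needs at least $cT^\star$ steps. This remains true if each step returns the loss value and any $2rd$ linear functionals of the gradient chosen by the method.*

The proof is in Appendices B.3–B.6. Intuitively, a matrix $\Delta$ with $m$ comparable singular values is the mean of a random rank-$s$ matrix $\Theta$ whose norm is $\sqrt{m/s}$ times larger. Gradients that are independent of the randomness in $\Theta$ can hardly tell the two apart. We can therefore move the minimizer of a hard function from $\Delta$ to $\Theta$, at the price of a factor $m/s$ in the condition number.

It remains to find hard functions with no rank constraint. A function with condition number $\kappa_0$ on $m\times d$ matrices can require $m\sqrt{\kappa_0}/r$ steps. The choices $(m,\kappa_0)\approx(s\kappa,1)$ and $(d,s\kappa/d)$ give the two branches of the minimum.

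**Corollary 5.3** (Critical rank). *In the range of Theorem 5.2, full fine-tuning needs $\Theta(\sqrt\kappa)$ steps to reach accuracy $1$. The best rank-$r$ method is slower by a factor between $\Omega(1+r^\star/r)$ and $O((1+r^\star/r)\Lambda^{3/2})$.*

This follows from the two theorems and the $O(\sqrt\kappa)$ bound of Nesterov (1983).

## 6 DISCUSSION

The rank that represents the solution and the rank that finds it quickly are different quantities. The second grows like $s\sqrt\kappa$ until it saturates at $\sqrt{sd}$, the geometric mean of the solution rank and the width. Theorem 5.2 also shows that, in its range, no other linear compression of the same size beats left and right projections by more than logarithms.

**Ablations.** Without probes, the proof still works with $k=\min\{d,200sN\}$ and gives $\sqrt\kappa+s\kappa/r$ steps up to logarithms. Strong convexity and exact low rank are used only to restart Algorithm 1. Consequently the same law, with $\kappa=L/\varepsilon$ in the same range, governs accuracy $\varepsilon$ for convex $L$-smooth losses having a minimizer with $\|W^\star\|_F\le1$ and $\|W^\star\|_*\le\sqrt s$. The upper bound is Proposition B.3, and the lower bound holds because the class is larger.

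**Limitations and future work.** The results are worst-case statements about convex losses with exact gradients, and we report no experiments. They count gradient information, not memory or arithmetic. Algorithm 1 stores $d\times d$ matrices and recomputes its subspace at every iteration. The lower bounds charge for every full gradient, including one used only to choose a subspace. We leave open the range $s\kappa>d^{5/3}$, the exact dependence on $\varepsilon$, and whether the rate can be attained with $O(dr)$ optimizer memory.

## A DETAILED ALGORITHM

### A.1 Notation

Put $\ell=\log(2d)$ and

$$N=\lceil56\sqrt\kappa\rceil,\qquad a_t=\frac t{4\kappa},\qquad A_t=\sum_{i\le t}a_i=\frac{t(t+1)}{8\kappa},\qquad \rho=\sqrt{2s},\qquad\lambda=\frac1{\rho\ell},$$

$$k=\min\big\{d,\ 200sN,\ \lceil20\sqrt{sd\ell}\,\rceil\big\},\qquad\gamma=\frac1{25\sqrt k},\qquad q=\lceil C\Lambda\rceil,$$

where $C$ is a sufficiently large absolute constant.

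### A.2 The whole loop

Start from $W^{(0)}=0$. For $j=0,\dots,J-1$:

1. Run Algorithm 1 independently $\lceil\log_2(3J)\rceil$ times on $f(X)=4^j\mathcal L(W^{(j)}+2^{-j}X)$.
2. Keep the output $X$ of least loss, and put $\overline W=W^{(j)}+2^{-j}X$.
3. Let $W^{(j+1)}$ be a best rank-$s$ approximation of $\overline W$.

Output the last $\overline W$.

## B PROOF

### B.1 Standard facts

**(F1)** A $k\times k$ standard Gaussian matrix has least singular value at most $x/\sqrt k$ with probability at most $x$ (Edelman, 1988). An $m\times d$ one, with $m\le d$, has spectral norm at most $3\sqrt d$ with probability at least $1-e^{-d/2}$.

**(F2)** For a standard Gaussian vector $z$, a symmetric matrix $A$ and $x\ge1$, we have $\Pr(z^\top Az-\operatorname{tr}A>4x\|A\|_F)\le e^{-x}$. This is a weak form of the Gaussian chaos inequality (Boucheron et al., 2013, Chapter 2).

**(F3)** Suppose an arbitrary family of triples $(x_i,h_i,g_i)$ satisfies

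$$h_i\ge h_j+\langle g_j,x_i-x_j\rangle+\tfrac1{2L}\|g_i-g_j\|^2\quad\text{for all }i,j.$$

Then some convex $L$-smooth function has value $h_i$ and gradient $g_i$ at each $x_i$ (Azagra et al., 2018; Taylor et al., 2017, for finite families). Conversely, the triples of any convex $L$-smooth function satisfy these inequalities.

**(F4)** Let $\Xi$ be an $n\times n$ GOE matrix, with variance $1/n$ off the diagonal and $2/n$ on it. With probability $1-o(1)$, we have $\|\Xi\|_2\le2+n^{-1/2}$, and the empirical spectral distribution is within Kolmogorov distance $n^{-3/4}$ of the semicircle law (Erdős et al., 2012).

**(F5)** Suppose linear functionals of a standard Gaussian vector $z$ are revealed one at a time, each chosen from the earlier answers. Let $\Pi$ project onto their span. Given the answers, $z$ has law $N(\Pi z,I-\Pi)$. This follows by induction from rotation invariance.

### B.2 Convergence

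**Lemma B.1** (Coverage in spectral norm). *Let $G\in\mathbb R^{d\times d}$, let $\Omega\in\mathbb R^{d\times k}$ be standard Gaussian, and let $P$ project onto the range of $(GG^\top)^q\Omega$, where $q\ge1$. With probability at least $1-\beta$,*

$$\|(I-P)G\|_2\le\frac{5\|PG\|_F}{\sqrt k}+5\zeta,\qquad\zeta=2^{1-2q}k(2/\beta)^{3/2}\|G\|_F .$$

*Proof.* Let $\tau$ be the $k$-th singular value of $G$. If $\tau=0$ or $k=d$, then $PG=G$ almost surely. Otherwise work in the left singular basis. Split the singular values into diagonal blocks $\Sigma_1,\Sigma_2$ after index $k$, and split the rows of $\Omega$ into $\Omega_1,\Omega_2$ accordingly. With $E=\Sigma_2\Omega_2\Omega_1^{-1}$,

$$\operatorname{range}(P)=\{(y,\ \Sigma_2^{2q-1}E\,\Sigma_1^{-2q}y):y\in\mathbb R^k\}.\tag{B.1}$$

We have $\mathbb E\|\Sigma_2\Omega_2\|_F^2\le k\|G\|_F^2$. By Markov's inequality and (F1), $2^{1-2q}\|E\|_F\le\zeta$ with probability at least $1-\beta$. Assume this event.

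For a singular value $\tau_i>2\tau$, Equation B.1 gives $\tau_i\|(I-P)e_i\|\le2^{1-2q}\|Ee_i\|$. Summing squares over these indices, and bounding the other singular values by $2\tau$, gives $\|(I-P)G\|_2\le\zeta+2\tau$. This suffices if $\tau<2\zeta$.

Suppose $\tau\ge2\zeta$. By Equation B.1, a unit vector $u\in\operatorname{range}(P)$ has a component of norm at most $\zeta/\tau\le1/2$ along the singular values below $\tau/2$. Hence $\|G^\top u\|^2\ge3\tau^2/16$. Summing over an orthonormal basis gives $\|PG\|_F^2\ge3k\tau^2/16$, so $2\tau\le5\|PG\|_F/\sqrt k$. □

**Lemma B.2** (Potential). *The function $\Phi$ has the following properties.*

*(a) $\Phi(0)\le1$, and $\|Z(S)\|_*\le\rho$ for all $S$.*

*(b) If $\|X\|_F\le1$ and $\|X\|_*\le\rho$, then $\Phi(S)\ge\langle S,X\rangle-\frac12$.*

*(c) For each $S$ there is $\varrho\succeq0$ of trace one such that, for all $A$ and all $B$ with $\|B\|_2\le\lambda$,*

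$$\Phi(S+A+B)\le\Phi(S)+\langle Z(S),A+B\rangle+\tfrac12\|A\|_F^2+\tfrac\rho\lambda\operatorname{tr}\big(\varrho\,\mathcal D(B)^2\big).$$

*Proof.* The function $\Psi$ is convex and $\rho$-Lipschitz in the spectral norm. It satisfies $\Psi(0)=\rho\lambda\ell=1$ and $\Psi(S)\ge\rho\|S\|_2$. Optimality in Equation 1 gives $Z(S)=\nabla\Psi(S-Z(S))$, and (a) follows.

For (b), add the inequalities $\frac12\|Z\|_F^2\ge\langle Z,X\rangle-\frac12$ and $\rho\|S-Z\|_2\ge\langle S-Z,X\rangle$.

For (c), write $Z=Z(S)$ and take $\varrho$ proportional to $\exp(\mathcal D(S-Z)/\lambda)$. The Golden–Thompson inequality, the bound $e^x\le1+x+x^2$ on $[-1,1]$, and $\log(1+x)\le x$ give

$$\Psi(S-Z+B)\le\Psi(S-Z)+\langle Z,B\rangle+\tfrac\rho\lambda\operatorname{tr}\big(\varrho\,\mathcal D(B)^2\big).$$

Now use $Z+A$ as a candidate in the definition of $\Phi(S+A+B)$. □

**Proposition B.3** (One run). *Let $f$ be convex and $\kappa$-smooth, with a minimizer $X^\star$ satisfying $\|X^\star\|_F\le1$ and $\|X^\star\|_*\le\rho$. With probability at least $1/2$, Algorithm 1 returns a point with $f(X_N)-f(X^\star)\le1/32$.*

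*Proof.* Assume $f(X^\star)=0$. Since $\langle G_t,\widehat G_t\rangle=\|\widehat G_t\|_F^2$, smoothness gives

$$f(X_t)\le f(Y_t)-\|\widehat G_t\|_F^2/(2\kappa).\tag{B.2}$$

By convexity and induction, $f(Y_t)\le\max_{\|Z\|_*\le\rho}f(Z)\le2\kappa\rho^2$. Hence $\|G_t\|_F\le2\kappa\rho$.

Put $E_t=G_t-\widehat G_t$, and call iteration $t$ *good* if $\|E_t\|_2\le\sigma_t$. Apply Lemma B.1 with $\beta=1/(4N)$. The quantities $k$, $1/\beta$, $1/\gamma$ and $\|G_t\|_F$ are polynomially bounded in $s\kappa$, so our choice of $q$ gives $5\zeta\le\gamma$. Thus all iterations are good with probability at least $3/4$.

Define

$$\mathcal E_t=A_tf(X_t)+\Phi(S_t)-\langle S_t,X^\star\rangle+\tfrac12 .$$

Lemma B.2 gives $\mathcal E_0\le3/2$ and $\mathcal E_t\ge A_tf(X_t)\ge0$. Convexity and the definition of $Y_t$ give

$$A_tf(Y_t)-A_{t-1}f(X_{t-1})\le a_t\langle G_t,X^\star-Z_t\rangle .$$

In a good iteration $\|a_tB_t\|_2\le\lambda$. Combining the last display, Equation B.2, Lemma B.2(c) and $A_t/\kappa\ge2a_t^2$, we get

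$$\mathcal E_t-\mathcal E_{t-1}\le-\tfrac12a_t^2\|\widehat G_t\|_F^2+\mathcal R_t,$$

$$\mathcal R_t=a_t\langle E_t-B_t,X^\star-Z_t\rangle+\tfrac\rho\lambda a_t^2\operatorname{tr}\big(\varrho\,\mathcal D(B_t)^2\big).$$

Let $\mathbb E'$ denote expectation over $\Pi_t$ alone, and put $x=a_t\sigma_t$. There are two cases.

- If $xd/k>\lambda$, then $B_t=0$. Since $\|X^\star-Z_t\|_*\le2\rho$, we have $\mathcal R_t\le2\rho x$.
- If $xd/k\le\lambda$, then $\mathbb E'B_t=E_t$ and $\mathbb E'B_t^\top B_t=\frac dkE_t^\top E_t$. Also $B_tB_t^\top\preceq(\frac dk)^2\sigma_t^2\Pi_t$. Hence $\mathbb E'\mathcal D(B_t)^2\preceq\frac dk\sigma_t^2I$, and $\mathbb E'\mathcal R_t\le\rho dx^2/(\lambda k)$.

Since $\rho/\lambda=2s\ell$, in both cases

$$\mathbb E'\mathcal R_t\le\min\{2\rho x,\ 4s\ell dx^2/k\}.$$

We claim that $\mathbb E'\mathcal R_t\le kx^2/100+1/N$. If $k=d$, then $\mathcal R_t=0$. If $k=200sN$, use $2\rho x\le kx^2/100+200s/k$. If $k\ge20\sqrt{sd\ell}$, use the second term of the minimum.

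The definition of $\sigma_t$ gives $\frac12\|\widehat G_t\|_F^2\ge k\sigma_t^2/100-k\gamma^2/50$. So, in a good iteration,

$$\mathbb E'\mathcal E_t\le\mathcal E_{t-1}+1/N+k\gamma^2a_t^2/50 .$$

We have $\sum_ta_t^2\le N^3/(16\kappa^2)\le57^3/16$ and $k\gamma^2=1/625$, so the last terms sum to less than $1/2$. Multiply by the indicator that the first $t$ iterations are good, use $\mathcal E_{t-1}\ge0$, and sum. This gives $\mathbb E[\mathcal E_N;\text{ all good}]\le3$.

By Markov's inequality, with probability at least $1/2$ all iterations are good and $\mathcal E_N\le12$. Then $f(X_N)\le96\kappa/N^2\le1/32$. □

*Proof of Theorem 5.1.* Suppose $\|W^{(j)}-W^\star\|_F\le2^{-j}$, which holds for $j=0$. The minimizer of $f$ in phase $j$ has Frobenius norm at most $1$ and rank at most $2s$, so Proposition B.3 applies. Except with probability $1/(3J)$,

$$\mathcal L(\overline W)-\mathcal L(W^\star)\le4^{-j}/32 .$$

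Strong convexity then gives $\|\overline W-W^\star\|_F\le2^{-j}/4$. Since $W^\star$ has rank at most $s$, truncation at most doubles this distance. This continues the induction. With probability at least $2/3$ all phases succeed, and the final error is at most $4^{-(J-1)}\le\varepsilon$.

One run costs at most $N(2q+2)\lceil k/r\rceil+1$ steps. If $d\le s\kappa$, then $\ell\le\Lambda$. Otherwise $r^\star=s\sqrt\kappa$. In either case $k=O(r^\star\sqrt\Lambda)$, which proves the bound. □

One run uses $O(Nqk)=O(s\kappa\Lambda)$ vectors, and a sweep never exceeds $2d$. This proves the converse stated after Theorem 3.3.

### B.3 Moving the minimizer to a low-rank point

**Conventions.** We count the output as one more query. Let $F$ be a function of a fixed block of entries of $W$. For $\mu,R>0$, put

$$\mathcal L_F(W)=\frac{F(R\,W_{\rm block})}{\mu R^2}+\frac12\|W_{\rm rest}\|_F^2 .\tag{B.3}$$

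Running a method on $\mathcal L_F$ amounts to running a method on $F$ with no more steps, measurements or sweep. Our estimates for runs on $F$ hold for each fixed seed and do not depend on $\mu$ or $R$. In the remaining proofs, $\|\cdot\|$ is the Euclidean or Frobenius norm.

**Lemma B.4** (Relocation). *Let $F$ be $\mu_0$-strongly convex and $1$-smooth, with minimizer $\Delta$. Let a point $\Theta$ and numbers $\omega,\mu>0$ satisfy $\mu\le\mu_0/32$ and $\mu\|\Theta-\Delta\|^2\le\omega/16$. Let $\mathcal G$ be the set of points $W$ with*

$$F(W)-F(\Delta)\ge\omega,\qquad\langle\nabla F(W),\Theta-\Delta\rangle\le\tfrac18\big(\omega+\|\nabla F(W)\|^2\big).$$

*Then there is a $\mu$-strongly convex, $9$-smooth function $f$, with minimizer $\Theta$ and minimum $F(\Delta)+\omega/2$, such that $f=F$ and $\nabla f=\nabla F$ on $\mathcal G$.*

*Proof.* Assume $F(\Delta)=0$, and put $h=F-\frac\mu2\|\cdot-\Theta\|^2$. We apply (F3) with $L=8$ to the triples of $h$ on $\mathcal G$, together with $(\Theta,\omega/2,0)$. Pairs within $\mathcal G$ satisfy the hypothesis because $h$ is convex and $1$-smooth.

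Fix $W\in\mathcal G$ and write

$$g=\nabla F(W),\qquad D=\langle g,W-\Delta\rangle-F(W),\qquad e=\mu\|W-\Theta\|^2.$$

Both $F(W)$ and $D$ are at least $\max\{\frac12\|g\|^2,\frac{\mu_0}2\|W-\Delta\|^2\}$. Hence

$$e\le2\mu\|\Theta-\Delta\|^2+2\mu\|W-\Delta\|^2\le\tfrac18\big(\omega+\min\{F(W),D\}\big).$$

Also $\frac1{16}\|\nabla h(W)\|^2\le\frac18(\|g\|^2+e)$. The two remaining hypotheses of (F3) follow:

$$h(W)-\tfrac1{16}\|\nabla h(W)\|^2\ge F(W)-\tfrac18\|g\|^2-e\ge\tfrac58F(W)-\tfrac\omega8\ge\tfrac\omega2,$$

$$\begin{aligned}h(W)+\langle\nabla h(W),\Theta-W\rangle+\tfrac1{16}\|\nabla h(W)\|^2&\le-D+\langle g,\Theta-\Delta\rangle+\tfrac18\|g\|^2+e\\&\le-\tfrac38D+\tfrac\omega4\le\tfrac\omega2 .\end{aligned}$$

Add $\frac\mu2\|\cdot-\Theta\|^2$ to the function given by (F3). □

We choose $\Theta$ by random sparsification, in the spirit of Maurey's method (Pisier, 1981).

**Proposition B.5** (Reduction). *Let $s\le m\le d$, $\alpha,\mu_0\in(0,1]$ and $\delta>0$ satisfy*

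$$\kappa\ge\frac{2880\,m}{\alpha\mu_0s},\qquad256\log^2(10(T+1))\le\alpha\mu_0m .\tag{B.4}$$

*Let $F$ be a random function on $\mathbb R^{m\times d}$. Suppose that, when a given $T$-step method is run on $F$, the following hold together with probability at least $0.7$:*

1. *$F$ is $\mu_0$-strongly convex and $1$-smooth.*
2. *Its minimizer satisfies $\|\Delta\|_2\le\delta/\sqrt m$.*
3. *Every queried point $W$ has $F(W)-F(\Delta)\ge\alpha\mu_0\delta^2$.*

*Then the method does not reach accuracy $1$ under Assumption 3.1.*

*Proof.* Put

$$\omega=\alpha\mu_0\delta^2,\qquad R^2=\frac{80m\delta^2}s,\qquad\mu=\frac\omega{4R^2}=\frac{\alpha\mu_0s}{320m}.$$

Condition on a run in which 1–3 hold. Independently draw standard Gaussian $z_1,\dots,z_s\in\mathbb R^m$, and put

$$\Theta=\frac1s\sum_{i=1}^sz_iz_i^\top\Delta .$$

This matrix has rank at most $s$. Since $\|\Delta\|\le\delta$,

$$\mathbb E\|\Theta-\Delta\|^2=(m+1)\|\Delta\|^2/s\le R^2/40.$$

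So with probability at least $0.9$ we have $\|\Theta-\Delta\|\le R/2$, and hence $\|\Theta\|\le R$.

Let $g$ be the gradient at a queried point. Then $\langle g,\Theta-\Delta\rangle$ is a centered Gaussian quadratic form whose matrix has Frobenius norm at most $\|g\|\|\Delta\|_2$. Put $x=\log(10(T+1))$. By (F2), with probability at least $0.9$, all $T+1$ queried points satisfy

$$\langle g,\Theta-\Delta\rangle\le\frac{4x\delta\|g\|}{\sqrt m}\le\frac{\|g\|^2}8+\frac{32x^2\delta^2}m\le\frac{\|g\|^2+\omega}8 .$$

Altogether, with probability at least $1/2$, the hypotheses of Lemma B.4 hold, $\|\Theta\|\le R$, and every queried point lies in $\mathcal G$. By averaging, fix $F$ and $\Theta$ for which this has probability at least $1/2$ over the seed.

Let $f$ come from Lemma B.4. Since $9/\mu\le\kappa$, the loss $\mathcal L_f$ of Equation B.3 satisfies Assumption 3.1. Whenever the run on $F$ stays in $\mathcal G$, the run on $f$ is identical to it. Its output then has error at least $(\omega/2)/(\mu R^2)=2$. □

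### B.4 Rotation

Let $m=\min\{d,\lfloor s\kappa/C_1\rfloor\}$, where $C_1=36\cdot2880$, and let $n=md$. For large $\kappa$ and $d$, the integer $m$ is large, $m\ge s$, and $m\ge M/(2C_1)$. Let $\Delta\in\mathbb R^{m\times d}$ have independent $N(0,1/n)$ entries, and put

$$F(W)=\tfrac12\|W\|^2-\langle\Delta,W\rangle .$$

Every answer is equivalent to a linear measurement of $\Delta$. Let $\Pi$ project onto the span of these measurements. This span contains every queried point, because loss values are returned.

Suppose the span always has dimension at most $n/100$. By (F5), $\mathbb E\|\Pi\Delta\|^2\le1/100$. So with probability at least $0.8$,

$$\|\Pi\Delta\|^2\le0.1,\qquad\|\Delta\|^2\ge0.6,\qquad\|\Delta\|_2\le3/\sqrt m .$$

Every queried point then has $F(W)-F(\Delta)\ge\frac12\|(I-\Pi)\Delta\|^2\ge\frac14$. If also $T\le m^2$, then Equation B.4 holds with $\mu_0=1$, $\delta=3$ and $\alpha=1/36$. By Proposition B.5, the method fails.

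*Proof of Theorem 3.3.* Suppose the sweep is almost surely at most $cM$ on every admissible loss. Modify the method to stop before it would exceed this sweep on any other input. The span then has dimension at most $cMd+cM^2+1$. For small $c$ this is at most $md/100$, and $T\le cM^2\le m^2$. Hence the method does not reach accuracy $1$. □

In the setting of Theorem 5.2, each step makes at most $2rd+1\le3rd$ measurements. The same argument shows that a successful method has

$$T+1>\frac m{300r}=\Omega\Big(\frac{\min\{s\kappa,d\}}r\Big).\tag{B.5}$$

### B.5 Acceleration through partial measurements

Identify $\mathbb R^{d\times d}$ with $\mathbb R^n$, where now $n=d^2$. Let $0<\eta\le1$. Draw independently a uniform unit vector $b$, a vector $\xi\sim N(0,I/n)$, and a GOE matrix $\Xi$ as in (F4). Put

$$\theta=\eta b+\xi,\qquad H=(2+\eta^2)I-\Xi-\theta\theta^\top,\qquad Q(x)=\tfrac12x^\top Hx-b^\top x,\qquad\Delta=H^{-1}b .$$

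We give the method extra information. It receives $b$ at the start, and at step $t$ it receives $c_t=\langle\theta,x_t\rangle$ as soon as it has chosen its point $x_t$. Its other answers, including the loss value, amount to at most $p$ numbers of the form $u^\top Hx_t$. Let $m_t$ be the conditional mean of $\theta$ after $t$ steps. Then $m_0=\eta b$, and

$$\langle m_t,x_i\rangle=\langle\theta,x_i\rangle=c_i\qquad(i\le t).\tag{B.6}$$

**Lemma B.6** (Slow learning). *If $p\le n/4$ and $t+2\le n\eta^2$, then $\mathbb E\|m_t\|^2\le(18+136\,tp/n)\,\eta^2$.*

*Proof.* The pair $(\sqrt n\,\xi,\sqrt{n/2}\,\Xi)$ is a standard Gaussian vector in $\mathbb R^n\oplus\mathrm{Sym}_n$. Once $c_i$ is known, the answer $u^\top Hx_i$ is equivalent to the *linear* measurement

$$c_i\langle u,\xi\rangle+\operatorname{tr}(A\Xi),\qquad A=\tfrac12(ux_i^\top+x_iu^\top).$$

So (F5) applies.

*The measured subspace.* Let $\mathcal A_t$ be the span of the matrices $A$ used in the first $t$ steps. For an orthonormal basis $(A_j)$ of $\mathcal A_t$, define

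$$K_t=\frac2{n+1}\sum_jA_j^2 .$$

This matrix does not depend on the basis, and it increases with $t$ in the semidefinite order. The same formula gives $I$ for the whole of $\mathrm{Sym}_n$. Hence $0\preceq K_t\preceq I$, and $\operatorname{tr}(K_t-K_{t'})\le2(t-t')p/n$ for $t'\le t$.

By Equation B.6, $c_iu=2Am_t-\langle u,m_t\rangle x_i$. The measured subspace of $\mathbb R^n\oplus\mathrm{Sym}_n$ is therefore

$$\{(\sqrt2Am_t,A):A\in\mathcal A_t\}+\big(\operatorname{span}(x_1,\dots,x_t)\times\{0\}\big).$$

The projector onto the graph of a linear map $L$ has first diagonal block $L(I+L^*L)^{-1}L^*$, whose trace is at most $\operatorname{tr}L^*L$. For $L(A)=\sqrt2Am_t$, this bound is $(n+1)m_t^\top K_tm_t$. The remaining $t$ directions add at most $t$ to the trace. By (F5) and the law of total variance,

$$\mathbb E\|m_t\|^2\le\eta^2+\frac tn+\frac{n+1}n\,\mathbb E\,m_t^\top K_tm_t .$$

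Since $\mathbb E\|m_t\|^2\le\mathbb E\|\theta\|^2\le2$, it follows that

$$\mathbb E\,m_t^\top(I-K_t)m_t\le\eta^2+(t+2)/n\le2\eta^2.\tag{B.7}$$

The same bound holds at all earlier times.

*Growth over one block.* Take times $i<j\le t$ with $(j-i)p\le n/4$, and put $v=m_j-m_i$. Decompose

$$\|v\|^2=v^\top(I-K_j)v+v^\top(K_j-K_i)v+v^\top K_iv .$$

We bound the three terms separately.

- Since $0\preceq I-K_j\preceq I-K_i$, the first is at most $2m_j^\top(I-K_j)m_j+2m_i^\top(I-K_i)m_i$. By Equation B.7, its mean is at most $8\eta^2$.
- The second is at most $\frac12\|v\|^2$, because $K_j-K_i\succeq0$ has trace at most $1/2$.
- Given the first $i$ steps, $K_i$ is fixed, and $v$ has mean zero and covariance at most $I/n$. So the third has mean at most $\mathbb E\operatorname{tr}K_i/n\le t/(2n)\le\eta^2/2$.

Thus $\mathbb E\|v\|^2\le17\eta^2$. The first $t$ steps split into at most $1+8tp/n$ such blocks. The lemma follows from the orthogonality of martingale increments and $\|m_0\|^2=\eta^2$. □

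**Lemma B.7** (Geometry of the instance). *There are absolute constants $\eta_0>0$ and $C_0\ge1$ such that, for $d^{-1/3}\le\eta\le\eta_0$, the following hold with probability at least $0.9$:*

$$\tfrac12\eta^2I\preceq H\preceq5I,\qquad\langle\theta,\Delta\rangle\ge\tfrac12,\qquad\theta^\top H^{-1}\theta\le\frac2\eta,\qquad\|\Delta\|\le\frac{C_0}{\sqrt\eta},\qquad\|\Delta\|_2\le\frac{3\|\Delta\|}{\sqrt d}.$$

*In the last inequality $\Delta$ is viewed as a $d\times d$ matrix.*

*Proof.* Asymptotic notation refers to $\eta\to0$, uniformly in $n\ge\eta^{-6}$. For $u\in\{\eta,\eta/\sqrt2\}$, put $\mathsf R_u=((2+u^2)I-\Xi)^{-1}$.

The semicircle law has Stieltjes transform $(z-\sqrt{z^2-4})/2$. At $z=2+u^2$, it equals $1-u+O(u^2)$ and has derivative $O(1/u)$. On the event in (F4), integration by parts gives

$$\tfrac1n\operatorname{tr}\mathsf R_u=1-u+O(\eta^2+n^{-3/4}\eta^{-2})=1-u+o(\eta),$$

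$$\tfrac1n\operatorname{tr}\mathsf R_u^2=O(\eta^{-1}+n^{-3/4}\eta^{-4})=O(1/\eta).$$

Given $\Xi$, each of $\xi^\top\mathsf R_u\xi$, $b^\top\mathsf R_ub$ and $b^\top\mathsf R_u\xi$ has variance $O(n^{-2}\operatorname{tr}\mathsf R_u^2)=o(\eta^2)$. The first two have mean $\frac1n\operatorname{tr}\mathsf R_u$, and the third has mean zero. So with probability $1-o(1)$,

$$\theta^\top\mathsf R_u\theta=1-u+o(\eta),\qquad\theta^\top\mathsf R_ub=\eta+o(\eta).$$

For $u=\eta/\sqrt2$, the first quantity is below $1$. Hence $H-\frac12\eta^2I=\mathsf R_u^{-1}-\theta\theta^\top\succeq0$. The bound $H\preceq5I$ follows from (F4).

For $u=\eta$, the Sherman–Morrison formula gives

$$\langle\theta,\Delta\rangle=\frac{\theta^\top\mathsf R_\eta b}{1-\theta^\top\mathsf R_\eta\theta}=1+o(1),\qquad\theta^\top H^{-1}\theta=\frac{1+o(1)}\eta,\qquad\Delta=\mathsf R_\eta b+\langle\theta,\Delta\rangle\mathsf R_\eta\theta .$$

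Given $\Xi$, both $\|\mathsf R_\eta b\|^2$ and $\|\mathsf R_\eta\theta\|^2$ have mean $O(1/\eta)$. Markov's inequality bounds $\|\Delta\|$, with failure probability at most $0.05$ when $C_0$ is large.

Finally, the law of $\Delta$ is rotation invariant in $\mathbb R^n$. Its direction is thus that of a Gaussian $d\times d$ matrix, for which the ratio of the spectral to the Frobenius norm is $(2+o(1))/\sqrt d$ with probability $1-o(1)$. □

**Proposition B.8** (Ill-conditioned regime). *There are absolute constants $c,C_2>0$ such that, if $C_2d\le s\kappa\le d^{5/3}$ and $r\le d/12$, every method as in Theorem 5.2 that reaches accuracy $1$ has $T+1\ge c\sqrt{sd\kappa}/r$.*

*Proof.* Put

$$p=3rd\le\frac n4,\qquad\alpha=\frac1{288C_0^2},\qquad\eta^2=\frac{28800\,d}{\alpha s\kappa}.$$

Then $\eta\ge d^{-1/3}$. Taking $C_2$ large makes $\eta$ as small, and $d$ as large, as we need.

Suppose $T+1\le c_1n/(p\eta)$ for a small constant $c_1$. Since $d\eta^3\ge1$, we have $T+3\le n\eta^2$. Lemma B.6 gives $\mathbb E\|m_{T+1}\|^2\le18\eta^2+136c_1\eta$. So with probability at least $0.8$, the conclusions of Lemma B.7 hold and

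$$\|m_{T+1}\|\le\frac{\sqrt\eta}{4(C_0+1)}.$$

On this event, suppose a queried point $x$ has $Q(x)-Q(\Delta)<\eta/64$. Strong convexity gives $\|x\|\le(C_0+1)/\sqrt\eta$. By Equation B.6, $\langle\theta,x\rangle=\langle m_{T+1},x\rangle\le1/4$. Cauchy–Schwarz now gives the contradiction

$$\tfrac1{16}\le\langle\theta,\Delta-x\rangle^2\le\theta^\top H^{-1}\theta\cdot2\big(Q(x)-Q(\Delta)\big)<\tfrac1{16}.$$

Therefore $F=Q/5$ satisfies conditions 1–3 of Proposition B.5 with $m=d$, $\mu_0=\eta^2/10$ and $\delta=3C_0/\sqrt\eta$, since $\alpha\mu_0\delta^2=\eta/320$. The first part of Equation B.4 holds by the choice of $\eta$. The second holds for large $d$, because $T+1\le d^2$ and $\mu_0d\ge d^{1/3}/10$.

So the method fails. A successful method must have $T+1>c_1n/(p\eta)=\Omega(\sqrt{sd\kappa}/r)$. □

### B.6 Optimality

It remains to prove the term $\sqrt\kappa$. We use the Wishart elimination argument of Braverman et al. (2020), in a form that gives constant accuracy directly.

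**Lemma B.9** (Full gradients). *If $C\le\kappa\le d^2$ for a large absolute constant $C$, then reaching accuracy $1$ takes $\Omega(\sqrt\kappa)$ steps, even with $s=1$ and full gradients.*

*Proof.* Let $n=\lfloor c\sqrt\kappa\rfloor\le d$ for a small constant $c$, and use the first $n$ entries of the first row as the block. Let $\Gamma$ be an $n\times n$ standard Gaussian matrix and $b$ a fixed unit vector. Put $H=\Gamma^\top\Gamma$ and $F(x)=\frac12x^\top Hx-b^\top x$. Reveal $Hx$ at each queried point. We may assume that the first $t$ queries span a subspace $\mathcal X_t$ of dimension $t$.

Minimizing over the directions in $\mathcal X_t$ leaves a quadratic $\frac12y^\top H_ty-b_t^\top y+\text{const}$ on $\mathcal X_t^\perp$. We claim that, given the answers, $b_t$ is known and $H_t$ is a standard Wishart matrix whose dimension and degrees of freedom both equal $\nu=n-t$.

Indeed, the next query reveals $H_tv$ for a unit vector $v\in\mathcal X_t^\perp$. By the Bartlett decomposition, $h=v^\top H_tv$ is $\chi^2_\nu$, and the rest of the column is $\sqrt h\,z$ with $z\sim N(0,I_{\nu-1})$. The Schur complement is again Wishart, and these three objects are independent. This proves the claim by induction.

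The query lowers the minimum of $F$ over the queried span by $\langle b_t,v\rangle^2/(2h)$, and

$$b_{t+1}=(I-vv^\top)b_t-\langle b_t,v\rangle z/\sqrt h .$$

Since $\mathbb E[1/h]=1/(\nu-2)$, we get $\mathbb E\|b_{t+1}\|^2\le\frac{\nu-1}{\nu-2}\mathbb E\|b_t\|^2$. For $t\le n/2$ and large $n$, it follows that $\mathbb E\|b_t\|^2\le3$ and $\mathbb E[-\min_{\mathcal X_t}F]\le4t/n$. If $T+1\le n/2000$, the output therefore has $F\ge-1/28$ with probability at least $0.94$.

On the other hand, $-2\min F=b^\top H^{-1}b$ has the law of $1/\chi_1^2$. Together with (F1), this shows that with probability at least $0.96$,

$$\tfrac17\le b^\top H^{-1}b\le10^4,\qquad10^{-4}n^{-1}I\preceq H\preceq9nI .$$

On both events the error is at least $1/28$, and $\|H^{-1}b\|^2\le10^8n$. Take $R^2=10^8n$ and $\mu=1/(56R^2)$ in Equation B.3. Then $\mathcal L_F$ has smoothness $O(n^2)\le\kappa$ and satisfies Assumption 3.1, while the error is at least $2$. Averaging over $H$ gives a fixed loss on which the method fails with probability at least $0.9$. □

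*Proof of Theorem 5.2.* The hypotheses force $d$ to be large and $\kappa\le d^2$. Lemma B.9 gives $T=\Omega(\sqrt\kappa)$, and in particular $T\ge1$. For the second term of $T^\star$ there are three cases.

- If $s\kappa<C_2d$, Equation B.5 gives $T=\Omega(s\kappa/r)$.
- If $s\kappa\ge C_2d$ and $r\le d/12$, Proposition B.8 gives $T=\Omega(\sqrt{sd\kappa}/r)$.
- If $r>d/12$, then $\sqrt{sd\kappa}/r\le12\sqrt\kappa$, and Lemma B.9 suffices.

In every case $T=\Omega(T^\star)$. □
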